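# A Sharp Speed Limit for Memoryless Decentralized Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized Langevin dynamics, each agent keeps one sample, shows it to its neighbors, and updates it using local data. Parayil, Bai, George and Gurram bound the mean-square consensus error and the KL-divergence to the posterior by $O(k^{-\kappa})$ after $k$ rounds, with $\kappa<1$. We show that the best exponent for Lipschitz, translation-equivariant update rules is exactly $2$. A rule with a larger exponent must freeze at a single sample, even with unlimited local computation, shared noise and any number of agents. Without equivariance, geometric convergence remains impossible. Conversely, we attain the exponent $2$ on every connected graph by letting one agent move away from its neighbors, which makes the network store momentum in its disagreement. Assuming only Lipschitz gradients and a log-Sobolev inequality, the consensus error is $O(k^{-2})$ and the KL-divergence of every agent is $O(k^{-2}\log k)$.

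## 1 Introduction

When the data of a Bayesian model are spread over a network, no agent can evaluate the posterior, and sampling has to be done jointly. The decentralized unadjusted Langevin algorithm (D-ULA) of Parayil, Bai, George and Gurram [1] does this with very few resources. Each agent stores one sample and moves it using its neighbors' samples, its own gradient and its own noise.

For step-sizes of order $k^{-\delta_1}$ (consensus) and $k^{-\delta_2}$ (gradient), Theorems 1 and 2 of [1] bound the consensus error and the KL-divergence of the averaged sample by $O(k^{-(\delta_2-2\delta_1)})$. The step-size condition keeps this exponent below $1$. The bound also shows a speed-up with the number of agents. We ask whether another update rule can remove the polynomial term and, if not, what the best exponent is.

**Related Work:** Decentralized Langevin and Hamiltonian algorithms for strongly log-concave targets are analyzed in [2], and variants with correction variables in [3, 4]. For the overdamped schemes, these works give Wasserstein error of order $\sqrt\eta$ at step-size $\eta$, so accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ rounds. Centralized samplers need only about $\varepsilon^{-1}$ steps, with a stored velocity [5, 6] or, for strongly log-concave targets, without one [7].

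The closest impossibility result is [8, Corollary 6]: no linear, time-invariant, homogeneous algorithm with one state vector per agent solves distributed optimization exactly. Memoryless averaging on a path is bounded below in [9]. The sampling lower bounds in [10, 11] restrict access to gradients or data rather than memory. We know of no earlier rate lower bound for nonlinear, time-varying decentralized samplers of this kind.

Our lower bounds start from a standard identity: a posterior draw and the data have the same joint law as the parameter and the data [12]. Our upper bounds use known convergence results for kinetic Langevin dynamics [13, 14, 15]. The idea of steering an auxiliary diffusion to obtain a KL bound comes from [13, 16].

**Contribution:** We prove that an equivariant rule with summable root-mean-square error freezes, by a bound that does not involve the number of agents (Theorem 1). A weaker polynomial barrier holds for general models and rules (Theorem 2). We also show that the exponent $1$ approached in [1] cannot be exceeded by stable rules with private noise (Proposition 1). We then give an algorithm with exponent $2$ that uses the memory, messages and private noise of D-ULA (Theorems 3 and 4).

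**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. Vectors and matrices indexed by agents act blockwise on $\mathbf w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$. The average is $\bar w$, and the disagreement is $\tilde{\mathbf w}=\mathbf w-\mathbf 1\bar w$. The graph Laplacian $\mathcal L$ has pseudoinverse $\mathcal L^+$ and largest eigenvalue $\lambda_{\max}$. Inside $\mathrm{KL}$ and the Wasserstein distance $W_2$, a random vector stands for its law.

## 2 Problem formulation

A parameter $\theta\in\mathbb R^d$ has a prior with finite second moment. The data sets $\mathbf X=(X_1,\dots,X_n)$ of $n\ge2$ agents are independent given $\theta$. The posterior is
$$\pi\propto e^{-U},\qquad U=\sum_iU_i,\qquad U_i(w)=-\log p(X_i|w)-\tfrac1n\log p(w).$$
With independent standard Gaussian vectors $\xi_i(k)$, D-ULA is
$$w_i(k+1)=w_i(k)-\beta_k(\mathcal L\mathbf w(k))_i-n\alpha_k\nabla U_i(w_i(k))+\sqrt{2n\alpha_k}\,\xi_i(k).$$

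More generally, a *memoryless protocol* is any measurable recursion
$$w_i(k+1)=\Phi_{i,k}\big(\mathbf w(k),X_i,\xi_i(k),\omega(k)\big).\tag{1}$$
The private noises $\xi_i(k)$ and shared noises $\omega(k)$ have arbitrary laws. They are independent of each other and of $(\mathbf X,\mathbf w(0))$. Each agent may see all current samples, and $\mathbf w(0)$ may depend on all the data.

The protocol has *gain* $\Lambda$ if, for all $k,\mathbf X,\mathbf w,\mathbf w'$,
$$\mathbb E\sum_i\big|\Phi_{i,k}(\mathbf w,X_i,\xi_i(k),\omega(k))-\Phi_{i,k}(\mathbf w',X_i,\xi_i(k),\omega(k))\big|^2\le\Lambda^2|\mathbf w-\mathbf w'|^2.\tag{2}$$
Some such condition is needed for "memoryless" to have content, since the digits of a real number can hide any amount of memory.

The protocol is *equivariant* if $\Phi_{i,k}$ depends on $X_i$ only through $U_i$, up to an additive constant, and translating $U_i$ and all samples by a vector translates the output by that vector. With Lipschitz gradients, D-ULA is equivariant and has finite gain for all bounded step-size sequences.

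We measure the error by
$$e_k^2=\tfrac1n\mathbb E\big[|\tilde{\mathbf w}(k)|^2\,\big|\,\mathbf X\big]+W_2^2\big(\mathrm{law}(\bar w(k)\,|\,\mathbf X),\pi\big),\qquad \bar e_k^{\,2}=\mathbb E\,e_k^2,\tag{3}$$
where the last expectation is over the data. Under a log-Sobolev inequality with constant $\rho$, we have $W_2^2(\cdot,\pi)\le\frac2\rho\mathrm{KL}(\cdot\|\pi)$ [17]. So the two quantities studied in [1] together control $e_k^2$.

A protocol that starts from an exact sample and never moves has zero error, but its time averages do not estimate posterior expectations. We say that a protocol *freezes* if $\mathbf w(k)$ converges in $L^2$.

## 3 Contrarian Langevin algorithm

Let the graph be connected and undirected, and single out agent $1$. For $0<b\le1/\lambda_{\max}$, $a>0$ and $0<\delta\le1$, set
$$s_1=-\frac1{n-1},\quad s_i=1\ \ (i\ge2),\quad m=\frac{n^2\mathcal L^+_{11}}b,\quad \eta_k=\frac a{(k+1)^\delta},\quad\gamma_k=\eta_k+\frac\delta{k+1}.$$

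**Algorithm 1.** In round $k\ge0$, each agent $i$ does the following.

1. Draw $\xi_i(k)\sim\mathcal N(0,I_d)$ privately.
2. Compute $\hat w_i(k)=\sum_{j\sim i}(w_i(k)-w_j(k))$.
3. Update
$$w_i(k+1)=w_i(k)-bs_i\Big(1+\frac{ms_i\gamma_k}n\Big)\hat w_i(k)+ms_i\Big(\eta_k^2\nabla U_i(w_i(k))-\sqrt{2\eta_k^3/n}\;\xi_i(k)\Big).\tag{4}$$

This is D-ULA with signed, agent-dependent step-sizes. For large $k$, agent $1$ moves away from its neighbors and descends its gradient. All other agents move toward their neighbors and *ascend* their gradients. The gradient steps are summable when $\delta>1/2$.

**Remark 1.** The value of $s_1$ gives the mixing matrix a $2\times2$ Jordan block at the eigenvalue $1$. The other agents chase agent $1$, whose lead $q=\frac1m\sum_{i\ge2}(w_1-w_i)$ is conserved by mixing. The whole network advances by about $q$ per round, so $q$ acts as a momentum that no agent stores. A follower that steps uphill increases the lead in the downhill direction.

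## 4 Main Results

### 4.1 Lower bounds

Consider the model
$$\theta\sim\mathcal N(0,I_d),\qquad X_i\,|\,\theta\sim\mathcal N(\theta,nI_d).\tag{5}$$
Here $U_i(w)=|w-X_i/2|^2/n$ up to a constant, and $\pi=\mathcal N(\bar X/2,I_d/2)$. Thus the same inference problem is shared equally among any number of agents.

**Theorem 1.** *In model (5), every equivariant memoryless protocol with gain $\Lambda$ satisfies, for all $k<K$,*
$$\|\bar w(K)-\bar w(k)\|\le\bar e_k+\bar e_K+\Big(6(1+\Lambda)\sqrt d\,\sum_{j=k}^K\bar e_j\Big)^{1/2}.\tag{6}$$
*In particular, if $\sum_k\bar e_k<\infty$, the protocol freezes.*

The proof is given in S2. Two independent posterior draws are at $L^2$ distance $\sqrt d$. If $\bar e_j\le\varepsilon\le\sqrt d/8$ throughout, then by (6), moving half that distance requires
$$K-k+1\ge\frac{\sqrt d}{96(1+\Lambda)\,\varepsilon}.$$
Adding agents or edges does not reduce this cost.

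**Remark 2.** If $U_1\equiv0$, the same limit applies to the consensus error alone, for fixed data. By equivariance, $w_1(k+1)-w_1(k)$ equals $\Phi_{1,k}(\mathbf 0,X_1,\xi_1(k),\omega(k))$ up to an error of norm at most $\Lambda(1+\sqrt n)\|\tilde{\mathbf w}(k)\|$. These leading terms are independent over $k$. If $\sum_k\|\tilde{\mathbf w}(k)\|<\infty$ and $e_k\to0$, their partial sums have convergent means and bounded variances. They therefore converge in $L^2$, and the protocol freezes.

The next result allows any model and any protocol tailored to it.

**Theorem 2.** *Consider any model as in Section 2 and any memoryless protocol with finite gain. Let $Z(\mathbf X)$ be a square-integrable statistic such that $\psi(\theta)=\mathbb E[Z|\theta]$ is Lipschitz. If $\sum_k\bar e_k^{\,1/2}<\infty$, then $\psi(w_i(k))$ converges in $L^2$ for every $i$.*

The limit is distributed as $\psi$ of one posterior draw. Time averages therefore miss the posterior mean of $\psi$, unless the data determine $\psi(\theta)$. In this sense, geometric convergence is impossible.

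D-ULA meets an earlier barrier because it does not amplify perturbations.

**Proposition 1.** *Fix the data and consider a memoryless protocol with finite second moments and no shared noise. Suppose that all maps $\mathbf w\mapsto\mathbb E[\bar w(K)\,|\,\mathbf w(j)=\mathbf w]$, $j\le K$, are $\Gamma/\sqrt n$-Lipschitz. Then*
$$\big\|\bar w(K)-\mathbb E[\bar w(K)\,|\,\mathbf w(k)]\big\|^2\le\frac{\Gamma^2}{n-1}\sum_{j=k+1}^K\|\tilde{\mathbf w}(j)\|^2.$$

If the chain forgets $\mathbf w(k)$, the left side tends to the posterior variance as $K\to\infty$. If this holds for every $k$, the mean-square consensus error is not summable, so its exponent is at most $1$. D-ULA satisfies the Lipschitz hypothesis in model (5). Theorem 2 and Proposition 1 are proved in S3.

### 4.2 Convergence of Algorithm 1

We now fix the data and assume:

- **(A1)** Each $\nabla U_i$ is $L$-Lipschitz.
- **(A2)** The posterior satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|\pi)\le\frac1{2\rho}\mathbb E_\mu|\nabla\log(\mu/\pi)|^2$ for all smooth densities $\mu$.
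- **(A3)** Either $\delta<1$, or $\delta=1$ and $a\ge3(T+1)$, where $T=T(nL,\rho)$ is given by Lemma S2.

Let $w_*$ be the posterior mean, and suppose that
$$R^2:=d+\sum_i|\nabla U_i(w_*)|^2+\|\mathbf w(0)-\mathbf 1w_*\|^2<\infty.$$
The constants $C$ and $k_0$ depend only on the graph and on $a,b,\delta,L,\rho$. They do not depend on $d$.

**Theorem 3.** *Under (A1)–(A3), Algorithm 1 satisfies*
$$e_k^2\le\frac{CR^2}{(k+1)^{2\delta}}\qquad(k\ge0).$$
*For every Lipschitz function $\varphi$ and every $i$, the average $\sum_{k\le K}\eta_k\varphi(w_i(k))/\sum_{k\le K}\eta_k$ converges in $L^2$ to $\mathbb E_\pi\varphi$. In particular, the algorithm does not freeze.*

**Theorem 4.** *Under (A1)–(A3), for $k\ge k_0$ and for $W=\bar w(k)$ or any $W=w_i(k)$,*
$$\mathrm{KL}(W\|\pi)\le\frac{CR^2\log k}{k^{2\delta}}.$$

The proofs are given in S4 and S5. With $\delta=1$, every agent reaches KL-divergence $\epsilon$ in $\tilde O(R\epsilon^{-1/2})$ rounds, where $\tilde O$ hides a logarithm. The count in [1, Corollary 1], which concerns the average, grows faster than $\epsilon^{-1}$.

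**Remark 3.** We omit the gradient-disagreement bound of [1, Assumption 3], and model (5) does not satisfy it. Read literally, that bound is incompatible with (A2). It holds almost surely at $\mathbf w(1)$, which has full support, so it makes $\nabla U_i(x)-\nabla U_j(y)$ bounded in $(x,y)$ for $i\ne j$. Then $\nabla U$ is bounded, which contradicts the Gaussian tails implied by (A2).

**Corollary 1.** *In model (5), on every connected graph, Algorithm 1 with $\delta=1$, $a\geq 3(T+1)$ and $\mathbf w(0)=\mathbf 0$ has $\bar e_k^{\,2}\le Cd/k^2$ and does not freeze. Every equivariant memoryless protocol with finite gain and $\bar e_k^{\,2}=O(k^{-\kappa})$, $\kappa>2$, freezes.*

Indeed, Algorithm 1 is equivariant with finite gain, and $\mathbb ER^2\le Cd$ in this model.

## 5 Conclusion

Among equivariant memoryless protocols with finite gain that do not freeze, the common exponent in the two bounds of [1] can be raised to $2$ and no further. Theorem 1 concerns the two errors together and does not bound the KL-divergence alone. Algorithm 1 needs a designated agent and the graph constant $m$. We have not optimized its constants, which may be exponential in $nL$ and $1/\rho$. Without equivariance, the optimal exponent in model (5) lies between $2$ and $4$, and we leave its value open.

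# Supplementary Material

## S1 Useful Lemmas

Let $S=\mathrm{diag}(s_i)$ and $r=S^{-1}\mathbf 1=(1-n,1,\dots,1)^\top$. Define
$$A=I-bS\mathcal L,\quad u=-r/m,\quad c^\circ=-\mathcal L^+r/b,\quad \ell_i=u_i(c_i^\circ+\tfrac12),\quad c=c^\circ-(\ell^\top c^\circ)\mathbf 1.$$

**Lemma S1.** *We have*
$$A\mathbf 1=\mathbf 1,\quad Ac=c+\mathbf 1,\quad u^\top A=u^\top,\quad\ell^\top A=\ell^\top+u^\top,$$
$$\ell^\top\mathbf 1=u^\top c=1,\quad\ell^\top c=u^\top\mathbf 1=\mathbf 1^\top c^\circ=0,\quad|c^\circ|^2\ge n.$$
*The space $\mathcal Z=\ker u^\top\cap\ker\ell^\top$ is an $A$-invariant complement of $\mathrm{span}(\mathbf 1,c)$. The spectrum of $A$ on $\mathcal Z$ lies in $[0,1)$.*

*Proof.* Since $r\perp\mathbf 1$, we have $(A-I)c^\circ=Sr=\mathbf 1$ and $|c^\circ|\ge|r|/(b\lambda_{\max})\ge\sqrt n$. Also $u^\top c^\circ=r^\top\mathcal L^+r/(mb)=1$. The matrix $\mathrm{diag}(u)A=\mathrm{diag}(u)+(b/m)\mathcal L$ is symmetric. Applying it to $\mathbf 1$ and $c^\circ+\frac12\mathbf 1$ gives the formulas for $u^\top A$ and $\ell^\top A$. The other identities and the invariant splitting follow.

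The matrix $S\mathcal L$ has the same characteristic polynomial as the symmetric matrix $\mathcal L^{1/2}S\mathcal L^{1/2}$. For $v\perp\mathbf 1$,
$$v^\top Sv=\sum_{i\ge2}v_i^2-\frac1{n-1}\Big(\sum_{i\ge2}v_i\Big)^2\in[0,|v|^2],$$
and this vanishes only on multiples of $r$. So $0$ has algebraic multiplicity exactly two, and the other eigenvalues lie in $(0,\lambda_{\max}]$. ∎

Let $P_t$ be the semigroup of the kinetic Langevin equation
$$dY_t=V_t\,dt,\qquad dV_t=-(V_t+\nabla U(Y_t))\,dt+\sqrt2\,dB_t.\tag{S1}$$
Its invariant law is $\Pi=\pi\otimes\mathcal N(0,I_d)$.

**Lemma S2.** *Under (A1) and (A2), there is $T=T(nL,\rho)\ge1$ such that $W_2(\mu P_t,\Pi)\le\frac14W_2(\mu,\Pi)$ for all $\mu$ and $t\ge T$.*

*Proof.* First let $U$ be smooth, with bounded derivatives of every order at least two. Then
$$\mathrm{KL}(\mu P_1\|\Pi)\le C_1W_2^2(\mu,\Pi),\qquad \mathrm{KL}(\mu P_t\|\Pi)\le e^{-c_1t(1-e^{-t})^2}\mathrm{KL}(\mu\|\Pi),$$
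where $C_1,c_1>0$ depend only on $nL$ and $\rho$. These are [13, Corollary 4.7] and [14, Theorem 10], applied as in [15, Section 3.3]. Talagrand's inequality [17] then gives the claim.

In general, let $U_\epsilon=U*\mathcal N(0,\epsilon I_d)$. Then $|U_\epsilon-U|\le nL\epsilon d/2$ and $|\nabla U_\epsilon-\nabla U|\le nL\sqrt{\epsilon d}$. By the Holley–Stroock perturbation principle, (A2) holds for $U_\epsilon$ with constant $\rho/2$ when $\epsilon$ is small. Apply the smooth case and let $\epsilon\to0$. The invariant laws converge in $W_2$, and so do the time-$t$ laws, by Gronwall's inequality. ∎

**Lemma S3** ([18, Proposition 1], applied conditionally on $Z$)**.** *Let $B$ be a Brownian motion for some filtration, $Z$ be measurable at the initial time, and $g$ be progressively measurable. The law of $(Z,B+\int g\,dt)$ has KL-divergence at most $\frac12\mathbb E\int|g|^2dt$ from that of $(Z,B)$. Likewise, shifting independent standard Gaussian vectors by predictable vectors $g_k$ costs at most $\frac12\sum_k\|g_k\|^2$.*

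**Lemma S4.** *Assume (A1). Let $\|Y\|<\infty$, and let $F(\cdot,z)$ be $\epsilon$-Lipschitz for every $z$, where $\epsilon\le\frac12$. For any probability law $\mu'$,*
$$\mathrm{KL}\big(Y+F(Y,Z)\,\|\,\pi\big)\le2\,\mathrm{KL}\big((Y,Z)\,\|\,\pi\otimes\mu'\big)+nL\|F(Y,Z)\|^2+2d\epsilon^2.$$

*Proof.* By the chain rule and convexity of KL, it suffices to argue conditionally on $Z$, with a finite right side. The maps $\mathrm{id}\pm F$ are bi-Lipschitz bijections. Changing variables gives
$$\begin{aligned}\mathrm{KL}(Y+F\|\pi)+\mathrm{KL}(Y-F\|\pi)={}&2\,\mathrm{KL}(Y\|\pi)+\mathbb E[U(Y+F)+U(Y-F)-2U(Y)]\\&-\mathbb E\log|\det(I-(\nabla F)^2)|.\end{aligned}$$
The second difference of $U$ is at most $nL|F|^2$. The determinant has absolute value at least $(1-\epsilon^2)^d\ge e^{-2d\epsilon^2}$. Finally, $\mathrm{KL}(Y-F\|\pi)\ge0$. ∎

## S2 Proof of Theorem 1

We may assume that the errors involved are finite. For each $k$, couple $\bar w(k)$ optimally with a posterior draw $\theta_k$, conditionally on $\mathbf X$. The coupling can be chosen measurably [19, Corollary 5.22] and realized with auxiliary independent randomness. Then:

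- $\|\mathbf w(k)-\mathbf 1\theta_k\|^2=n\bar e_k^{\,2}$;
- $(\theta_k,\mathbf X)$ has the law of $(\theta,\mathbf X)$;
- the noises of rounds $j\ge k$ are independent of $(\mathbf X,\mathbf w(k),\theta_k)$.

Put $\varepsilon_k=\Lambda\bar e_k+\bar e_{k+1}$.

**Step 1: the common move is almost independent of the data.** This step holds in every model. Let $y_i=\Phi_{i,k}(\mathbf 1\theta_k,X_i,\xi_i(k),\omega(k))$. By (2),
$$\|\mathbf y-\mathbf 1\theta_{k+1}\|\le\sqrt n\,\varepsilon_k.$$
Hence $\|\tilde{\mathbf y}\|^2\le n\varepsilon_k^2$ and $\|\bar y-\theta_{k+1}\|\le\varepsilon_k$.

Let $\mathcal C=\sigma(\theta_k,\omega(k))$. The data sets are independent given $\theta_k$, so the $y_i$ are independent given $\mathcal C$. Write $v_i=\|y_i-\mathbb E[y_i|\mathcal C]\|^2$. Conditional independence gives $\|\tilde{\mathbf y}\|^2\ge(1-\frac1n)\sum_iv_i$. With $\phi_k=\mathbb E[\bar y|\mathcal C]$, we obtain
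$$\|\bar y-\phi_k\|^2=\frac1{n^2}\sum_iv_i\le\varepsilon_k^2,\qquad\text{so}\qquad\|\theta_{k+1}-\phi_k\|\le2\varepsilon_k.\tag{S2}$$

**Step 2: it is also almost independent of the position.** In model (5), equivariance shows that $\Delta_i=y_i-\theta_k$ is a function of $(X_i-2\theta_k,\xi_i(k),\omega(k))$. The Gaussian vectors $\theta_k$ and $X_i-2\theta_k$ consist of independent coordinate pairs with squared correlation $1/(n+1)$. Gebelein's inequality, which follows from the Hermite expansion, states that
$$\mathrm{Var}\,\mathbb E[g(X_i-2\theta_k)\,|\,\theta_k]\le\frac{\mathrm{Var}\,g(X_i-2\theta_k)}{n+1}$$
for square-integrable $g$. Apply it to each coordinate of $\Delta_i$, after fixing $\omega(k)$ and averaging over $\xi_i(k)$. For $v_i'=\|\mathbb E[\Delta_i|\mathcal C]-\mathbb E[\Delta_i|\omega(k)]\|^2$, this gives $v_i'\le(v_i+v_i')/(n+1)$, that is, $v_i'\le v_i/n$.

Let $\mu_k=\frac1n\sum_i\mathbb E[\Delta_i|\omega(k)]$. By (S2), $\|\phi_k-\theta_k-\mu_k\|^2\le\frac1n\sum_iv_i'\le\varepsilon_k^2$. Therefore
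$$\|\theta_{k+1}-\theta_k-\mu_k\|\le3\varepsilon_k.$$

**Step 3: summation.** For $j\ge k$, the vector $\mu_j$ is a function of $\omega(j)$, so it is independent of the centered vector $\theta_k$. Since $\|\theta_k\|^2=\|\theta_K\|^2=d$,
$$\|\theta_K-\theta_k\|^2=-2\sum_{j=k}^{K-1}\mathbb E\big[\theta_k\cdot(\theta_{j+1}-\theta_j-\mu_j)\big]\le6\sqrt d\sum_{j=k}^{K-1}\varepsilon_j.$$
This proves (6). If $\sum_k\bar e_k<\infty$, then $\bar w(k)$ is Cauchy in $L^2$ and $\tilde{\mathbf w}(k)\to0$. ∎

## S3 Proofs of Theorem 2 and Proposition 1

**Theorem 2.** Rescale so that $\psi$ is $1$-Lipschitz, and let $\sigma=\|Z-\psi(\theta)\|$. In the notation of S2, $\mathbb E[Z|\mathcal C]=\psi(\theta_k)$ and $\phi_k$ is $\mathcal C$-measurable. By orthogonality and (S2),
$$\sigma^2+\|\psi(\phi_k)-\psi(\theta_k)\|^2=\|Z-\psi(\phi_k)\|^2\le\big(\|Z-\psi(\theta_{k+1})\|+2\varepsilon_k\big)^2=(\sigma+2\varepsilon_k)^2.$$
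Thus $\|\psi(\theta_{k+1})-\psi(\theta_k)\|\le4\varepsilon_k+2\sqrt{\sigma\varepsilon_k}$, which is summable. Since $\|w_i(k)-\theta_k\|\to0$, the claim follows. ∎

**Proposition 1.** Consider the martingale $\mathbb E[\bar w(K)|\mathbf w(j)]$, $k\le j\le K$. By the Lipschitz hypothesis, its $j$-th increment has squared norm at most
$$\frac{\Gamma^2}n\big\|\mathbf w(j)-\mathbb E[\mathbf w(j)|\mathbf w(j-1)]\big\|^2.$$
The $w_i(j)$ are independent given $\mathbf w(j-1)$. As in Step 1 of S2, the last squared norm is therefore at most $\frac n{n-1}\|\tilde{\mathbf w}(j)\|^2$. Sum over $j$. ∎

## S4 Proof of Theorem 3

Translate so that $w_*=0$. By the Poincaré inequality, $\Pi$ has second moment at most $d/\rho+d$. Within round $k$, write $\eta=\eta_k$. Since $1/(k+1)\le\eta/a$,
$$\gamma_k\le C\eta,\qquad|\eta_k-\eta_{k+1}|+|\gamma_k-\gamma_{k+1}|+\Big|\frac{(1-\gamma_k)\eta_k}{\eta_{k+1}}-(1-\eta)\Big|\le C\eta^2.\tag{S3}$$

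**Step 1: coordinates.** Update (4) reads $\mathbf w(k+1)=A\mathbf w(k)+f_k$, where
$$u_if_{k,i}=-\frac{\gamma_k}n\big((A-I)\mathbf w(k)\big)_i-\eta^2\nabla U_i(w_i(k))+\sqrt{2\eta^3/n}\,\xi_i(k).\tag{S4}$$
By Lemma S1, $\mathbf w(k)=\mathbf 1x_k+cq_k+z_k$, with $x_k=\ell^\top\mathbf w(k)$, $q_k=u^\top\mathbf w(k)$ and $z_k\in\mathcal Z\otimes\mathbb R^d$. Measure $z_k$ in an inner-product norm on $\mathcal Z$ for which $A$ is a strict contraction. Set
$$\zeta_k=\|z_k\|/\eta_k^{3/2},\qquad M_k=R+\|x_k\|+\|q_k\|/\eta_k+\zeta_k.$$

We use two error symbols.

- $O(\eta^p)$ is a random vector of norm at most $C\eta^pM_k$.
- $\mathcal E_p$ is $O(\eta^p)$ plus a centered vector of norm at most $C\eta^{p-1/2}\sqrt d$ that depends only on the noise of round $k$.

The centered parts from different rounds are independent.

Since $(A-I)\mathbf w(k)=\mathbf 1q_k+(A-I)z_k$, we have $f_k=\mathcal E_2$ and $z_{k+1}=Az_k+\mathcal E_2$. Hence, for some $\vartheta<1$ and all large $k$,
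$$\zeta_{k+1}\le\vartheta\zeta_k+CR+C\sqrt\eta\,M_k.\tag{S5}$$
Define
$$h=\sum_ic_i^\circ\nabla U_i,\qquad\xi^0_k=n^{-1/2}\sum_i\xi_i(k),\qquad\chi_k=\sqrt{2\eta^3/n}\sum_ic_i^\circ\xi_i(k).$$
Sum (S4) with weights $1$ and with weights $c_i^\circ+\frac12$. Using $w_i(k)=x_k+O(\eta)$ and $\mathbf 1^\top c^\circ=0$, we get
$$\begin{aligned}q_{k+1}&=(1-\gamma_k)q_k-\eta^2\nabla U(x_k)+\sqrt{2\eta^3}\,\xi_k^0+\gamma_k\lambda_1(z_k)+O(\eta^3),\\x_{k+1}&=x_k+\tfrac12(q_k+q_{k+1})-\eta^2h(x_k)+\chi_k+\gamma_k\lambda_2(z_k)+O(\eta^3),\end{aligned}$$
where $\lambda_1,\lambda_2$ are fixed linear functionals on $\mathcal Z$.

**Step 2: removing $z_k$ and $h$.** For a linear functional $\lambda$ on $\mathcal Z$, put $\lambda'=\lambda\circ(A-I)^{-1}$. From $z_{k+1}=Az_k+\mathcal E_2$ and (S3),
$$\gamma_k\lambda(z_k)=\gamma_{k+1}\lambda'(z_{k+1})-\gamma_k\lambda'(z_k)+\mathcal E_3.$$
So replacing $q_k$ by $q'_k=q_k-\gamma_k\lambda_1'(z_k)$ removes $z_k$ from the first equation, up to $\mathcal E_3$. In the second equation, up to $\mathcal E_3$, it changes $\lambda_2$ into $\lambda_3=\lambda_2+\frac12\lambda_1'\circ(I+A)$. Define
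$$\hat x_k=x_k-\gamma_k\lambda_3'(z_k),\qquad\hat v_k=q_k'/\eta_k-\eta_kh(\hat x_k).$$
Then
$$x_k=\hat x_k+O(\eta^{5/2}),\qquad q_k=\eta\hat v_k+\eta^2h(\hat x_k)+O(\eta^{5/2}),\qquad w_i(k)=\hat x_k+O(\eta).\tag{S6}$$
By the definitions, $M_k$ is comparable to $R+\|(\hat x_k,\hat v_k)\|+\zeta_k$. The increments of $\eta_k^2h(\hat x_k)$ are $O(\eta^3)$, so
$$\begin{aligned}\eta_{k+1}\hat v_{k+1}&=(1-\gamma_k)\eta_k\hat v_k-\eta^2\nabla U(\hat x_k)+\sqrt{2\eta^3}\,\xi^0_k+\mathcal E_3,\\\hat x_{k+1}&=\hat x_k+\tfrac12(\eta_k\hat v_k+\eta_{k+1}\hat v_{k+1})+\chi_k+\mathcal E_3.\end{aligned}$$
Let $\tau_k=(\eta_k+\eta_{k+1})/2$ and $t_k=\sum_{j<k}\tau_j$. Using (S3) and $(\eta_k-\eta_{k+1})(\hat v_k-\hat v_{k+1})=\mathcal E_3$, we arrive at
$$\begin{aligned}\hat v_{k+1}&=\hat v_k-\tau_k(\hat v_k+\nabla U(\hat x_k))+\sqrt{2\tau_k}\,\xi_k^0+\mathcal E_2,\\\hat x_{k+1}&=\hat x_k+\tfrac{\tau_k}2(\hat v_k+\hat v_{k+1})+\chi_k+\mathcal E_3.\end{aligned}\tag{S7}$$

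**Step 3: moments on a block.** Consider rounds $I\le k\le J$, with $t_J-t_I$ bounded and $I$ large. Constants may depend on the bound. Let $M_k^*=\max_{I\le j\le k}M_j$. Summing (S7) and iterating (S5) gives
$$M_k^*\le CM_I+C\sum_{j=I}^{k-1}\eta_jM_j^*+C\sqrt{\eta_I}\,M_k^*.$$
Absorb the last term and apply Gronwall's inequality to get $M_J^*\le CM_I$. On a block, we may therefore read $O(\eta^p)$ as a bound $C\eta_I^pM_I$. Partial sums of terms $\mathcal E_p$ are $O(\eta^{p-1})$.

**Step 4: interpolation.** For a Brownian motion $B$, write $B^k_t=B_t-B_{t_k}$ and
$$H_k=\int_{t_k}^{t_{k+1}}B_t^k\,dt-\frac{\tau_k}2B^k_{t_{k+1}}.$$
Then $H_k\sim\mathcal N(0,\tau_k^3I_d/12)$ is independent of $B^k_{t_{k+1}}$. By Lemma S1, $\chi_k$ is independent of $\xi_k^0$ and has variance at least $2\eta_k^3$ per coordinate. We can therefore realize the algorithm's noise so that
$$\sqrt{\tau_k}\,\xi_k^0=B^k_{t_{k+1}},\qquad\chi_k=\sqrt2H_k+\chi_k'.$$
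Here $\chi'_k$ and the other $n-2$ orthogonal components of $\xi(k)$ are independent centered Gaussian vectors, independent of $B$. From now on, the noise of round $k$ includes $\chi_k'$ and the path $B^k$ on $[t_k,t_{k+1}]$.

For $t\in[t_k,t_{k+1})$, define
$$V_t^\circ=\hat v_k-(t-t_k)(\hat v_k+\nabla U(\hat x_k))+\sqrt2B_t^k-\sqrt2\int_{t_k}^tB_s^k\,ds,\qquad Y_t^\circ=\hat x_I+\int_{t_I}^tV_s^\circ\,ds.$$
By (S7), $\int_{t_k}^{t_{k+1}}V_t^\circ dt=\hat x_{k+1}-\hat x_k-\chi_k'+\mathcal E_3$. Hence
$$Y^\circ_{t_k}=\hat x_k-\sum_{j=I}^{k-1}\chi_j'+O(\eta^2),\qquad\sum_{j=I}^{k-1}\chi_j'=O(\eta).\tag{S8}$$
In particular, $Y_t^\circ=\hat x_k+O(\eta)$ on $[t_k,t_{k+1}]$. Between grid times,
$$dV_t^\circ=\big(-V_t^\circ-\nabla U(Y_t^\circ)+O(\eta)\big)dt+\sqrt2\,dB_t.\tag{S9}$$
By (S7), the jump of $V^\circ$ at $t_{k+1}$ is $\Delta_{k+1}=\mathcal E_2$.

Let $(Y,V)$ solve (S1) with the same $B$, starting from $(\hat x_I,\hat v_I)$ at time $t_I$. The partial sums of the jumps are $O(\eta)$. So (S8), (S9) and Gronwall's inequality give
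$$\|(Y_{t_k},V_{t_k})-(\hat x_k,\hat v_k)\|\le C\eta_IM_I.\tag{S10}$$

**Step 5: iteration over blocks.** Starting from a large $I_0$, divide the rounds into consecutive blocks $[I,J]$ with $T\le t_J-t_I\le T+1$. Put $\mathcal D_k=W_2((\hat x_k,\hat v_k),\Pi)$. Lemma S2, (S10) and (S5) give
$$\mathcal D_J\le\tfrac14\mathcal D_I+C\eta_IM_I,\qquad\zeta_J\le\tfrac14\zeta_I+CR+C\sqrt{\eta_I}M_I.$$
Also $M_I\le C(R+\mathcal D_I+\zeta_I)$. For $I_0$ large, it follows that $\mathcal D_J+\zeta_J\le\frac12(\mathcal D_I+\zeta_I)+CR$. The first $I_0$ rounds increase the moments by at most a constant factor. Hence $M_k\le CR$ for all $k$.

On each block, (A3) gives
$$\log\frac{\eta_I}{\eta_J}\le\sum_{k=I}^{J-1}\frac1{k+1}\le\frac{2(T+1)}{a(I+1)^{1-\delta}}\le\log2.$$
Thus $\mathcal D_J/\eta_J\le\frac12\mathcal D_I/\eta_I+CR$, so this ratio is at most $CR$ at block endpoints. Inside a block, use (S10) and couple two solutions of (S1) through the same Brownian motion. We obtain
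$$\mathcal D_k\le CR\eta_k\qquad\text{for all }k.\tag{S11}$$
Together with (S6), this proves the bound on $e_k$.

**Step 6: time averages.** Let $\varphi$ be $1$-Lipschitz, and use blocks whose length lies in $[T',T'+1]$. By (S6), (S10) and (S11), on a block starting at $I$, the sample $w_i(k)$ is within $C(T')R\eta_I$ of $Y_{t_k}$ for a stationary solution of (S1). So the weighted block average of $\varphi(w_i(k))$ differs from the time average of $\varphi(Y_t)$ by $o(1)$ in $L^2$ as $I\to\infty$.

Iterating Lemma S2 from point masses gives $|\mathrm{Cov}(\varphi(Y_0),\varphi(Y_t))|\le CR^24^{-t/T}$. That time average is therefore within $CR/\sqrt{T'}$ of $\mathbb E_\pi\varphi$, with $C$ independent of $T'$. Average over the blocks, using $\sum_k\eta_k=\infty$, and then let $T'\to\infty$. ∎

## S5 Proof of Theorem 4

Let $K$ be large, and let $W=p^\top\mathbf w(K)$ for a probability vector $p$. Set $\eta=\eta_K$, $N=\lceil\eta^{-1/2}\rceil$ and $J=K-N$. Choose $I$ with $1\le t_J-t_I\le2$. Then $\eta_k$ is comparable to $\eta$ for $I\le k\le K$. For random vectors, $O(\eta^s)$ now means a norm of at most $CR\eta^s$. For scalars and matrices, there is no factor $R$.

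**Step 1: steering up to round $J$.** We construct $(Y,V)$, independent of the noise of rounds $k\ge J$, such that
$$\mathrm{KL}((Y,V)\|\Pi)\le CR^2\eta^2\log(1/\eta),\qquad Y=\hat x_J+O(\eta^2),\qquad V=\hat v_J+O(\eta^{3/2}).\tag{S12}$$

By (S11), auxiliary randomness provides $(Y_*,V_*)\sim\Pi$ within $O(\eta)$ of $(\hat x_I,\hat v_I)$. On $[t_I,t_J]$, use the filtration generated by $\mathbf w(0)$, $(Y_*,V_*)$, the path of $B$ up to the current time, and all noise components of rounds $k<J$ that are independent of $B$. In this filtration $B$ is still a Brownian motion, and the $\chi_k'$ are known from the start.

Let $D^0$ be the cubic polynomial whose value and derivative are $(Y_*-\hat x_I,V_*-\hat v_I)$ at $t_I$ and $(\sum_{k=I}^{J-1}\chi_k',0)$ at $t_J$. It is $O(\eta)$ on the block, as are its derivatives. Define the adapted process
$$D_t=D_t^0-\sum_{I<j<J}\Delta_j\varphi_j(t),\qquad\varphi_j(t)=(t-t_j)_+\Big(\frac{t_J-t}{t_J-t_j}\Big)^2.$$
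The derivative of $\varphi_j$ jumps by $1$ at $t_j$, and both $\varphi_j$ and $\varphi_j'$ vanish at $t_J$. Moreover,
$$\int_{t_j}^{t_J}\big(\varphi_j^2+\varphi_j'^2+\varphi_j''^2\big)\,dt\le\frac C{(J-j)\eta}.$$

Put $Y_t=Y_t^\circ+D_t$ and $V_t=V_t^\circ+D_t'$ on $[t_I,t_J)$. The jumps cancel. By (S9), this process starts from $\Pi$ and solves (S1) with an additional adapted drift $g_t$ in the velocity, where
$$\|g_t\|\le CR\eta+C\big(\|D_t\|+\|D_t'\|+\|D_t''\|\big)$$
between grid times. Each $\Delta_j$ is $O(\eta^2)$ plus a centered part of norm at most $CR\eta^{3/2}$. Use the triangle inequality for the first parts and independence for the second:
$$\mathbb E\int_{t_I}^{t_J}|g_t|^2dt\le CR^2\bigg[\eta^2+\Big(\sum_{l\le C/\eta}\frac{\eta^2}{\sqrt{l\eta}}\Big)^2+\sum_{l\le C/\eta}\frac{\eta^3}{l\eta}\bigg]\le CR^2\eta^2\log(1/\eta).$$
Let $(Y,V)$ be the limit of the process as $t\uparrow t_J$. Lemma S3, the data-processing inequality and the invariance of $\Pi$ give the KL bound in (S12). The other two claims follow from (S8) and $V=\hat v_J-\Delta_J$.

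**Step 2: the linear part of the last $N$ rounds.** Let $\Omega=\mathrm{diag}(1/u_i)$, $A_k=A-\frac{\gamma_k}n\Omega(A-I)$ and $\Psi_{l,k}=A_{l-1}\cdots A_k$, with $\Psi_{k,k}=I$. For $J\le k\le l\le K$, we have $\Psi_{l,k}\mathbf 1=\mathbf 1$ and
$$\Psi_{l,k}=A^{l-k}-\sum_{j=k}^{l-1}\frac{\gamma_j}nA^{l-1-j}\,\Omega\,(A-I)\Psi_{j,k}.\tag{S13}$$
By Lemma S1, $A^j=j\mathbf 1u^\top+O(1)$. Also, $(A-I)A^j$ is bounded, and it decays geometrically on $\mathcal Z$.

Multiply (S13) by $A-I$, apply it to a vector $z$, and sum the norms over $l$. Since $\eta N\to0$, this gives
$$\sum_{l=k}^{K-1}|(A-I)\Psi_{l,k}z|\le2\sum_{j<N}|(A-I)A^jz|.$$
Substituting back into (S13),
$$|(\Psi_{K,k}-A^{K-k})z|\le C\eta N\sum_{j<N}|(A-I)A^jz|.$$
Since $\eta N^2\le C$, we conclude that
$$\Psi_{K,k}=(K-k)\mathbf 1u^\top+O(1),\qquad|\Psi_{K,J}z|\le C\sqrt\eta\,|z|\quad(z\in\mathcal Z).$$
Consequently, $N':=p^\top\Psi_{K,J}c=N+O(1)$ and $N_{k,i}:=(p^\top\Psi_{K,k+1}\Omega)_i=K-k+O(1)$.

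Unroll (S4) from round $J$, and use (S6) and (S12):
$$W=Y+N'\big(\eta_JV+\eta_J^2h(Y)\big)+E+\sum_{k=J}^{K-1}\sum_i\Big(\sigma_{k,i}\xi_i(k)-N_{k,i}\eta_k^2\nabla U_i(w_i(k))\Big).\tag{S14}$$
Here $E=O(\eta^2)$ is known at time $t_J$, and $\sigma_{k,i}=N_{k,i}\sqrt{2\eta_k^3/n}$. The sum $\sigma^2=\sum_{k,i}\sigma_{k,i}^2$ is comparable to $N^3\eta^3$, and hence to $\eta^{3/2}$.

**Step 3: replacing the gradient arguments.** Let $y_k=Y+(t_k-t_J)V$. Since $t_K-t_J\le C\sqrt\eta$, (S7) gives $\hat v_k-\hat v_J=O(\eta^{1/4})$. Then (S6), (S7) and (S12) give $w_i(k)=y_k+O(\eta^{3/4})$. Define
$$\xi_i^*(k)=\xi_i(k)-\sqrt{n\eta_k/2}\,\big(\nabla U_i(w_i(k))-\nabla U_i(y_k)\big)+\frac{\sigma_{k,i}}{\sigma^2}E,\qquad G=\frac1\sigma\sum_{k,i}\sigma_{k,i}\xi_i^*(k).$$
The shifts are predictable. Their squared norms sum to at most $CR^2(N\eta^{5/2}+\eta^4/\sigma^2)\le CR^2\eta^2$. By Lemma S3, the chain rule and (S12),
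$$\mathrm{KL}\big((Y,V,G)\,\|\,\Pi\otimes\mathcal N(0,I_d)\big)\le CR^2\eta^2\log(1/\eta).\tag{S15}$$
Also $\|(Y,V,G)\|\le CR$. With $\nu=N'\eta_J$, equation (S14) becomes the exact identity
$$W=Y+\nu V+\sigma G+F_0(Y,V),\qquad F_0=N'\eta_J^2h(Y)-\sum_{k,i}N_{k,i}\eta_k^2\nabla U_i(y_k).$$
The map $F_0$ is deterministic and $C\eta$-Lipschitz, and $\|F_0(Y,V)\|\le CR\eta$.

**Step 4: conclusion.** Let $\nu'=(\nu^2+\sigma^2)^{1/2}\le C\sqrt\eta$. Rotate $(V,G)$ into $(V',G')$ so that $\nu'V'=\nu V+\sigma G$. Then solve $\ddot y=-\nabla U(y)$ for time $\nu'$ from position $Y$ and velocity $V'$, and call the result $(Y'',V'')$.

Both maps preserve $\Pi\otimes\mathcal N(0,I_d)$ and are bi-Lipschitz with bounded constants. So (S15) also holds for $(Y'',V'',G')$. By Taylor's formula,
$$W=Y''+F,\qquad F=F_0(Y,V)+\int_0^{\nu'}(\nu'-s)\nabla U(y(s))\,ds.$$
As a function of $(Y'',V'',G')$, the remainder $F$ is $C\eta$-Lipschitz, and $\|F\|\le CR\eta$. Lemma S4 with $Z=(V'',G')$ now gives
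$$\mathrm{KL}(W\|\pi)\le CR^2\eta^2\log(1/\eta).$$
Since $\eta=a/(K+1)^\delta$, this proves Theorem 4. ∎
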